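\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\BOX}{\textsc{box}}
\newcommand{\hS}{\hat{\Sigma}}
\newcommand{\hmu}{\hat{\mu}}

\title{A short proof and a correction of the regret bound\\
for planning with score-space representation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the regret bound for \BOX, the
algorithm of Kim, Wang, Kaelbling and Lozano-P\'erez for guiding a task and
motion planner. The proof uses one determinant identity and one Gaussian
tail bound. The original theorem is false as printed, so it also needs a
correction. We prove it, with its original exploration constant, bound and
confidence level, for the regret against any fixed constraint. Against the
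best of $m$ constraints in hindsight, we prove it with $\log(m/\delta)$ in
place of $\log(1/\delta)$. We then show that this dependence of the
exploration constant on $m$ is necessary, including its leading
coefficient.
\end{abstract}

\section*{1. Introduction}

A task and motion planner can run much faster when part of the solution,
such as a grasp, is fixed for it. The algorithm \BOX{} of \citet{Kim18}
chooses such \emph{constraints} from a library of size $m$. It models their
scores as a Gaussian vector and, for $k$ rounds, tries the untried
constraint with the largest upper confidence bound (UCB). Theorem~1 of that
paper bounds the \emph{regret}: the best score in the library minus the
best score found. An analysis of this kind has to settle three questions:
(1) how to show that some round has small uncertainty, (2) which such round
to examine, and (3) what to compare its score with.

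For the first question, the original proof introduces artificial noise,
computes a mutual information, bounds the posterior variances from below,
and then bounds their sum. We use their product, which is a principal minor
of the covariance matrix.

For the second question, the original proof takes the round of smallest
variance. This round can depend on later observations, so the posterior
tail bound does not directly apply to it. We take the \emph{first} round
whose variance is small enough. That round is recognized before its score
is seen, and no union bound over rounds is needed.

The third question affects the statement itself. The original proof applies
a Gaussian tail bound to the best constraint as though it were fixed, but
that constraint depends on the scores. The printed claim is in fact false
(Section~3.2). We therefore prove the following.
\begin{itemize}
\item The printed bound holds, with all constants unchanged, against every
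fixed constraint. It holds against the best constraint in hindsight when
$\log(1/\delta)$ is replaced by $\log(m/\delta)$. Both statements follow
from one stronger inequality, with no additional hypothesis
(Theorem~\ref{thm:main}).
\item With an exploration constant of at most $\sqrt{2b\log m}$, where
$b<1$, the regret can exceed $1$ with probability tending to one while the
printed bound tends to zero (Proposition~\ref{prop:lower}).
\end{itemize}

\section*{2. Related work}

The closest work is the analysis of \citet{Kim18}, which adapts that of
\citet{Srinivas10}. Our references to it are to the arXiv version.
\citet{Wang18} treat an estimated prior and also examine the round of
smallest variance. We keep two ideas of \citet{Srinivas10}: the UCB rule
cancels the uncertainty of the comparator, and successive predictive
variances multiply to a determinant. They express the second through
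information gain. Their confidence intervals hold in all rounds at once,
which makes the exploration constant grow with time.

Several papers bound the uncertainty along a sequence of noise-free
queries. \citet{Iwazaki25} bounds the smallest posterior standard deviation
using an auxiliary noisy model and an elliptical potential count lemma. The
objective there lies in a reproducing kernel Hilbert space, so the
confidence bounds are deterministic and our second and third questions do
not arise. Working directly with the product is an established technique in
greedy approximation \citep{DeVore13,Wenzel21}, and we borrow it from
there.

Another line of work asks when to stop Bayesian optimization.
\citet{Wilson24} stops once the posterior certifies a nearly optimal point.
\citet{Wang26} stop once a UCB regret bound is small; they use one-sided
intervals and a union bound over the rounds tested. Our choice of round is
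a stopping rule of this kind, used only inside the proof.

Finally, \citet{Takeno24} avoid a growing exploration constant on a finite
domain by randomizing it. They also show that a fixed constant can give
linear expected cumulative regret under noisy observations. Our lower bound
concerns the best of $k$ exact observations and the dependence on $m$.

The tools we use are thus standard. Our contribution is to combine them
into a short, complete proof with the constants of \citet{Kim18}, and to
determine how the statement must be corrected.

\section*{3. Problem formulation}

Let $\Theta$ be a set of $m$ constraints with scores
$J=(J_\theta)_{\theta\in\Theta}\sim\mathcal N(\hmu,\hS)$. We write
$\hS_{A,B}$ for the submatrix with rows $A$ and columns $B$, and
$\hS_A=\hS_{A,A}$. As in \citet{Kim18}, we assume that $\sigma>0$ and $c$
satisfy
\begin{equation}\label{eq:assume}
\hS-\sigma^2 I\ \text{is positive semi-definite},
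\qquad \hS_\theta<c\quad\text{for all }\theta\in\Theta .
\end{equation}

\subsection*{3.1 The algorithm and its regret}

Fix a budget $1\le k\le m$ and an exploration constant $\zeta\ge0$. Let
$\theta^{(t)}$ be the constraint tried in round $t$, and let
$\Theta_t=\{\theta^{(1)},\dots,\theta^{(t)}\}$. In round $t$, with
$A=\Theta_{t-1}$, \BOX{} computes
\begin{align}
\mu_t(\theta)&=\hmu_\theta+\hS_{\theta,A}\hS_A^{-1}(J_A-\hmu_A),
\label{eq:mean}\\
s_t(\theta)^2&=\hS_\theta-\hS_{\theta,A}\hS_A^{-1}\hS_{A,\theta},
\label{eq:var}
\end{align}
where the terms involving $A$ vanish for $t=1$. It picks an untried
$\theta^{(t)}$ maximizing $\mu_t(\theta)+\zeta s_t(\theta)$ and observes
$J_{\theta^{(t)}}$. Ties are broken by any fixed rule. Random tie-breaking
is covered by conditioning on its independent seed.

Let $H_t$ be the history of choices and scores in rounds $1,\dots,t-1$. It
determines $\theta^{(t)}$. Whether \BOX{} begins with a given list of
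constraints depends only on the scores of that list. Conditioning on $H_t$
is therefore ordinary conditioning on the observed coordinates: given
$H_t$, the vector $J$ is Gaussian with means \eqref{eq:mean} and variances
\eqref{eq:var}.

The regret against a constraint $\theta$, and the regret against the best
constraint in hindsight, are
\[
r_k(\theta)=J_\theta-\max_{t\le k}J_{\theta^{(t)}},
\qquad
r_k=\max_{\theta\in\Theta}r_k(\theta).
\]
Put
\[
\rho_k=\max_{A\subseteq\Theta,\,|A|=k}\tfrac12\log\det(\sigma^{-2}\hS_A),
\qquad
V_k=\frac{2(c-\sigma^2)\rho_k}{k\log(c\sigma^{-2})}+\sigma^2 .
\]
Theorem~1 of \citet{Kim18} asserts that, for $\delta\in(0,1)$ and
$\zeta=\sqrt{2\log(1/\delta)}$,
\begin{equation}\label{eq:printed}
r_k\le 2\zeta\sqrt{V_k}\quad\text{with probability at least }1-\delta .
\end{equation}

\subsection*{3.2 An illustrative example}

Take $\hmu=0$, $\hS=I$, $\sigma=1$ and $c=2$, and break ties by index. Then
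$\rho_k=0$ and $V_k=1$, so the bound in \eqref{eq:printed} is $2\zeta$ for
every $m$. \BOX{} tries the first $k$ constraints. If $\Phi$ is the
standard normal distribution function, then for every real $u$,
\[
\Pr[r_k>2\zeta]\ \ge\ \Phi(u)^k\bigl(1-\Phi(u+2\zeta)^{m-k}\bigr).
\]
Fix $k$ and $\delta$. Letting $m\to\infty$ and then $u\to\infty$ shows that
the left side tends to $1$. Hence \eqref{eq:printed} is false.

In \BOX, $\hmu$ and $\hS$ are the sample mean and unbiased sample
covariance of training scores. This excludes no example. If
$\hS=\sum_{j=1}^m v_jv_j^{\mathsf T}$, then the $2m$ score vectors
$\hmu\pm\sqrt{m-1/2}\,v_j$ have exactly these statistics.

\section*{4. Theoretical analysis of \BOX}

We give the theorem here and discuss what it says and why it holds. The
proof is in Appendix~A. The relevant measure of uncertainty is
\[
w=\max_{A\subseteq\Theta,\,|A|=k}(\det\hS_A)^{1/(2k)}
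 =\sigma e^{\rho_k/k}.
\]

\begin{thm}\label{thm:main}
Assume \eqref{eq:assume}. For every $\zeta\ge0$ and every fixed
$\theta\in\Theta$, \BOX{} satisfies
\begin{equation}\label{eq:main}
\Pr[\,r_k(\theta)>2\zeta w\,]\le e^{-\zeta^2/2}.
\end{equation}
Moreover, $w^2\le V_k$. Consequently, for every $\delta\in(0,1)$:
\begin{enumerate}
\item[(a)] If $\zeta=\sqrt{2\log(1/\delta)}$, then for each fixed $\theta$,
with probability at least $1-\delta$,
\[
r_k(\theta)\le 2\sqrt{2\log\Bigl(\frac1\delta\Bigr)
\left(\frac{2(c-\sigma^2)\rho_k}{k\log(c\sigma^{-2})}+\sigma^2\right)} .
\]
\item[(b)] If $\zeta=\sqrt{2\log(m/\delta)}$, then with probability at
least $1-\delta$,
\[
r_k\le 2\sqrt{2\log\Bigl(\frac m\delta\Bigr)
\left(\frac{2(c-\sigma^2)\rho_k}{k\log(c\sigma^{-2})}+\sigma^2\right)} .
\]
\end{enumerate}
\end{thm}

The idea is as follows. The standard deviations of the $k$ chosen
constraints have geometric mean at most $w$. So at some point \BOX{} is
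about to try a constraint whose standard deviation is at most $w$. At that
moment the gap between $J_\theta$ and the coming score is a single Gaussian
variable. By the UCB rule, $2\zeta w$ lies at least $\zeta$ standard
deviations above its mean.

This argument needs no auxiliary model, entropy, lower bound on the
posterior variances, or estimate of their sum. The constants $\sigma$ and
$c$ serve only to convert \eqref{eq:main} to the printed form: $w^2$ is a
weighted geometric mean of $c$ and $\sigma^2$, and $V_k$ is the arithmetic
mean with the same weights. This one comparison replaces the round-by-round
use of Bernoulli's inequality in \citet{Kim18}.

The bound in terms of $w$ is also easy to apply. Suppose that
$\hS-\sigma^2I$ has rank at most $d$. For $|A|=k$, at most $d$ eigenvalues
of $\hS_A$ differ from $\sigma^2$, and each is at most
$\operatorname{tr}\hS_A<kc$. Thus $w\le\sigma(kc/\sigma^2)^{d/(2k)}$, which
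is at most $e\sigma$ once $2k\ge d\log(kc/\sigma^2)$.

\section*{5. Choosing the exploration constant}

The example of Section~3.2 leaves open whether one could keep the original
$\zeta$ and multiply the bound in \eqref{eq:printed} by a power of
$\log m$. The next result, proved in Appendix~B, rules this out.

\begin{prop}\label{prop:lower}
Fix $b\in(0,1)$. For all large $m$ there are a prior on $m$ constraints,
constants $\sigma$ and $c$ satisfying \eqref{eq:assume}, and a budget $k$
such that
\[
V_k=O\bigl(m^{-(1-b)/2}\bigr)
\qquad\text{and}\qquad
\Pr[r_k>1]\to1\quad\text{as }m\to\infty,
\]
uniformly over $0\le\zeta\le\sqrt{2b\log m}$.
\end{prop}

In this range of $\zeta$, the bound $2\zeta\sqrt{V_k}$ tends to zero
polynomially in $m$. For fixed $\delta$, an exploration constant
$\zeta(m,\delta)$ that makes \eqref{eq:printed} valid for all priors and
budgets must therefore be at least $(1-o(1))\sqrt{2\log m}$.
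Theorem~\ref{thm:main}(b) matches this.

\section*{6. Discussion and future work}

We derived the regret bound for \BOX{} from a determinant and a Gaussian
tail bound at a stopping time. The original constants are valid against a
fixed constraint. Competing with the whole library requires an exploration
constant that depends on its size, though not on the budget.

Two limitations of the original setting remain. The guarantee is for each
budget separately, and the scores are assumed to follow the estimated prior
exactly. It would be useful to know whether the same choice of round
simplifies the analysis when estimation error is included, as in the
setting of \citet{Wang18}.

\begin{thebibliography}{9}

\bibitem[DeVore et~al.(2013)]{DeVore13}
DeVore, R., Petrova, G., and Wojtaszczyk, P. (2013).
Greedy algorithms for reduced bases in Banach spaces.
\emph{Constructive Approximation}, 37:455--466.

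\bibitem[Iwazaki(2025)]{Iwazaki25}
Iwazaki, S. (2025).
Gaussian process upper confidence bound achieves nearly optimal regret in
noise-free Gaussian process bandits.
In \emph{NeurIPS}. arXiv:2502.19006.

\bibitem[Kim et~al.(2018)]{Kim18}
Kim, B., Wang, Z., Kaelbling, L.~P., and Lozano-P\'erez, T. (2018).
Learning to guide task and motion planning using score-space
representation. arXiv:1807.09962.

\bibitem[Srinivas et~al.(2010)]{Srinivas10}
Srinivas, N., Krause, A., Kakade, S., and Seeger, M. (2010).
Gaussian process optimization in the bandit setting: No regret and
experimental design. In \emph{ICML}.

\bibitem[Takeno et~al.(2024)]{Takeno24}
Takeno, S., Inatsu, Y., and Karasuyama, M. (2024).
Regret analysis for randomized Gaussian process upper confidence bound.
arXiv:2409.00979.

\bibitem[Wang et~al.(2026)]{Wang26}
Wang, H., Wang, J., and Wei, Q. (2026).
Regret-based $(\epsilon,\delta)$-optimal stopping criteria for Bayesian
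optimization. arXiv:2605.22561.

\bibitem[Wang et~al.(2018)]{Wang18}
Wang, Z., Kim, B., and Kaelbling, L.~P. (2018).
Regret bounds for meta Bayesian optimization with an unknown Gaussian
process prior. In \emph{NeurIPS}. arXiv:1811.09558.

\bibitem[Wenzel et~al.(2021)]{Wenzel21}
Wenzel, T., Santin, G., and Haasdonk, B. (2021).
Analysis of target data-dependent greedy kernel algorithms: Convergence
rates for $f$-, $f\cdot P$- and $f/P$-greedy. arXiv:2105.07411.

\bibitem[Wilson(2024)]{Wilson24}
Wilson, J.~T. (2024).
Stopping Bayesian optimization with probabilistic regret bounds.
arXiv:2402.16811.

\end{thebibliography}

\section*{Appendix A: Proofs in Section 4}

We use the usual Chernoff bound: a Gaussian variable with mean $M$ and
standard deviation $S\ge0$ exceeds $M+\zeta S$ with probability at most
$e^{-\zeta^2/2}$, for every $\zeta\ge0$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
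Write $w_t=s_t(\theta^{(t)})$. By \eqref{eq:var}, $w_t^2$ is a Schur
complement, so $\det\hS_{\Theta_t}=w_t^2\det\hS_{\Theta_{t-1}}$, with
$\det\hS_\emptyset=1$. Hence
\[
w_1^2\cdots w_k^2=\det\hS_{\Theta_k}\le w^{2k},
\]
and there is a first round $\tau\le k$ with $w_\tau\le w$. The event
$\{\tau=t\}$ depends only on $\theta^{(1)},\dots,\theta^{(t)}$, so it is
determined by $H_t$.

Condition on a history $H_t$ for which $\tau=t$. If $\theta$ has already
been tried, then $r_k(\theta)\le0$. Otherwise, $r_k(\theta)$ is at most the
Gaussian variable $J_\theta-J_{\theta^{(t)}}$. Its mean $M$ and standard
deviation $S$ satisfy
\[
M\le\zeta\bigl(w_t-s_t(\theta)\bigr),
\qquad
S\le w_t+s_t(\theta),
\]
by the UCB rule and the triangle inequality in $L^2$, respectively. Thus
$M+\zeta S\le2\zeta w_t\le2\zeta w$. In both cases the conditional
probability of $r_k(\theta)>2\zeta w$ is at most $e^{-\zeta^2/2}$.
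Averaging gives \eqref{eq:main}:
\[
\Pr[r_k(\theta)>2\zeta w]
\le\sum_{t=1}^k\Pr[\tau=t]\,e^{-\zeta^2/2}=e^{-\zeta^2/2}.
\]

It remains to compare $w^2$ with $V_k$. By \eqref{eq:assume}, the
eigenvalues of each $\hS_A$ are at least $\sigma^2$ and have average less
than $c$. Their geometric mean therefore lies in $[\sigma^2,c)$, and so
does $w^2$. Thus
\[
\lambda=\frac{\log(w^2\sigma^{-2})}{\log(c\sigma^{-2})}
=\frac{2\rho_k}{k\log(c\sigma^{-2})}
\]
lies in $[0,1)$, and the weighted AM--GM inequality gives
\[
w^2=c^\lambda(\sigma^2)^{1-\lambda}\le\lambda c+(1-\lambda)\sigma^2=V_k .
\]
Part (a) now follows from \eqref{eq:main} with $e^{-\zeta^2/2}=\delta$.
Part (b) follows with $e^{-\zeta^2/2}=\delta/m$ and a union bound over
$\theta\in\Theta$.
\end{proof}

\section*{Appendix B: Proofs in Section 5}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $L=\sqrt{2b\log m}$, $d=\lceil m^{(1+b)/2}\rceil$ and $k=m-d$, with $m$
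large enough that $2\le d\le k$. Take independent scores: $k$ \emph{safe}
constraints with law $\mathcal N(0,1/k)$, and $d$ \emph{risky} constraints
with law $\mathcal N(-L,1)$. Assumption \eqref{eq:assume} holds with
$\sigma^2=1/k$ and $c=2$. The maximum defining $\rho_k$ is attained by a
set containing all the risky constraints, so $\rho_k=\frac d2\log k$ and
\[
V_k=\frac{(2-1/k)\,d\log k}{k\log(2k)}+\frac1k
\le\frac{2d+1}{k}=O\bigl(m^{-(1-b)/2}\bigr).
\]

By independence, the UCB of an untried constraint never changes. It is
$\zeta/\sqrt k$ for a safe constraint and $\zeta-L$ for a risky one. For
every $\zeta\in[0,L]$ the first is strictly larger, so \BOX{} tries exactly
the safe constraints.

The probability that some safe score exceeds $1$ is at most $ke^{-k/2}$.
Integrating the standard normal density over $[L+2,L+3]$ shows that each
risky score exceeds $2$ with probability
\[
p\ge(2\pi)^{-1/2}e^{-(L+3)^2/2}=m^{-b-o(1)}.
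\]
Hence $dp\ge m^{(1-b)/2-o(1)}\to\infty$. If no safe score exceeds $1$ and
some risky score exceeds $2$, then $r_k>1$. Therefore
\[
\Pr[r_k\le1]\le ke^{-k/2}+(1-p)^d\le ke^{-k/2}+e^{-dp}\to0,
\]
and this estimate does not depend on $\zeta\in[0,L]$.
\end{proof}

\end{document}
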